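\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,braket,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{On the High-Fidelity Capacity Region of Quantum Switches and Repeater Networks: Beyond the Min-Cut Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Applications ask a quantum network for entangled pairs of fidelity $1-\delta$. We study the rates at which a network of noisy two-qubit links can deliver pairs of this average fidelity when every protocol of local operations and classical communication (LOCC) is allowed. We prove a converse that couples arbitrarily many cuts: up to a relative error $O(\delta)$, every protocol must divide the budget $\delta$ among link-disjoint cuts. For trees with any set of user pairs, including the quantum switch, and for arbitrary graphs with one user pair, this identifies the capacity region with an explicit flow polytope in two regimes. If the links are Bell-diagonal with infidelity at most $\eta$, and $\delta\le\eta\le1/16$, the relative error is $O(\eta)$ uniformly in the network. If the links have bit-flip noise of fixed strengths in $(0,1/2)$, it is $O(\delta\log\log(1/\delta))$. In the latter case the capacity of one user pair is $R_0[1+\nu^{-1}\delta\log(1/\delta)+O(\delta\log\log(1/\delta))]$, where $R_0$ is the min-cut value and $\nu$ is the largest number of link-disjoint minimum cuts. Thus the weakest cut does not determine the capacity. The matching protocols use long blocks and ideal local operations.
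\end{abstract}

\begin{IEEEkeywords}
Quantum Switch; Capacity Region; Entanglement Purification; Converse Bounds; Minimum-cost Flow
\end{IEEEkeywords}

\section{Introduction}
A quantum switch or repeater turns noisy link-level entanglement into end-to-end entanglement. Its users accept a pair whose fidelity reaches a threshold $F^{th}=1-\delta$. The basic measure of its performance is the \emph{capacity region}, the set of request rates it can serve at this threshold.

Panigrahy, Vasantam, Towsley and Tassiulas \cite{PVTT} computed this region for a switch that runs a given purification routine, either before swapping (PS) or after swapping (SP). Their experiments favor PS and show a wide gap between both architectures and the noiseless region. They left open whether better purification narrows the gap, what a purify-swap-purify architecture gains, and what happens in larger networks. Behind these questions lies a single one: what is the capacity region when the protocol is not fixed in advance?

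Work on the order of operations does not answer it. Jia and Chen \cite{JC} give conditions under which PS is the best schedule of two-pair purification steps and swaps, and Mandilara et al.\ \cite{MTSC} optimize such schedules by dynamic programming. These results place no limit on collective operations.

Bounds for all LOCC protocols are mostly stated for vanishing error. They group the nodes into two parties and count the entanglement across the resulting cut \cite{AML,Pir,BAKE}. For bit-flip links and one user pair, the minimum cut is then exactly the capacity \cite{Pir}. Kim and Popovski \cite{KP} adapt a cut bound to a fixed fidelity threshold, still treating one cut at a time. For one noiseless link, the trade-off between rate and fidelity is a problem of quantum rate-distortion theory \cite{DB,WDHW}. Limits that go beyond the weakest link are known for secret key \cite{BCHW} and for long chains with few parallel channels \cite{MPS}. We know of no earlier such limit on the asymptotic rate of pairs at a fidelity threshold.

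A single-cut bound lets every cut spend the whole budget $\delta$. In a classical line network this is correct, since one can quantize the source once and carry the result reliably over each link. A quantum protocol might similarly try to make the errors of different links cancel, or fall on the same output pairs. We show that, to leading order at high fidelity, this is impossible.

\subsection{Contributions}
\begin{itemize}
\item We prove a multi-cut converse for every graph, every set of user pairs, all two-qubit link states and all LOCC protocols. Its constant does not depend on the network (Theorem \ref{thm:multi}).
\item For trees, and for one user pair in any graph, we determine the capacity region through its leading logarithmic correction. This holds for weak Bell-diagonal noise, and for bit-flip noise of any fixed strength in $(0,1/2)$, as the threshold approaches one (Theorem \ref{thm:region}).
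\item For bit-flip links and one user pair, we show that the gain from a small budget $\delta$ is inversely proportional to the number of link-disjoint minimum cuts (Theorem \ref{thm:nu}).
\item For the switch we give a throughput bound with better constants. It separates a switch from its weakest link already at fidelity $0.95$ (Theorem \ref{thm:switch}).
\end{itemize}
Section \ref{sec:prelim} sets up the model and Section \ref{sec:main} states the theorems. Section \ref{sec:pur} constructs the link protocols. Section \ref{sec:comp} compares architectures, and Section \ref{sec:concl} lists open problems.

\section{Technical Preliminaries}\label{sec:prelim}
\subsection{Quantum Background}
\noindent{\bf Fidelity and Pauli Errors:} Let $\ket{\phi^+}=(\ket{00}+\ket{11})/\sqrt2$ be the EPR pair, and let $P_1,P_2,P_3$ be the Pauli matrices. The \emph{infidelity} of a two-qubit state $\rho$ is $1-\bra{\phi^+}\rho\ket{\phi^+}$. A \emph{Bell-diagonal} state is an EPR pair hit by a random Pauli error, so its infidelity is the error probability. It is \emph{binary} if the only error is the bit flip $P_1$. Swapping along a path multiplies the Pauli errors of the links.

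\smallskip
\noindent{\bf Entropies:} We write $\log$ for the logarithm to base two, $h$ for the binary entropy and $x_+=\max\{x,0\}$. The von Neumann entropy is $S$, with $S(A|B)=S(AB)-S(B)$, and $D$ is the relative entropy.

\smallskip
\noindent{\bf Entanglement Measures:} The relative entropy of entanglement $E_R(\rho)$ is the minimum of $D(\rho\|\sigma)$ over separable states $\sigma$. It is subadditive, does not increase on average under LOCC, and equals the entanglement entropy on pure states. A Bell-diagonal state of infidelity $\epsilon\le1/2$ has $E_R=1-h(\epsilon)$ \cite{VPRK,VP}. The distillable entanglement $E_D$ satisfies $E_D(\rho_{AB})\ge-S(A|B)$. The same holds with $-S(A|B)$ averaged over the outcomes of any LOCC preprocessing \cite{DW}.

\subsection{System Model}
\noindent{\bf Links:} The network is a finite connected graph with node set $V$. In each time slot, link $e$ creates a bounded random number of copies of a two-qubit state $\rho_e$ of infidelity $\epsilon_e$. These numbers are i.i.d.\ over slots, with mean $a_e>0$. We put
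\[
r_e=a_eE_R(\rho_e)\le a_e .
\]
The switch of \cite{PVTT} is a star with $a_e=\alpha_{max}p_e$.

\smallskip
\noindent{\bf Protocols:} Requests come from a set of \emph{user pairs} $c$, each consisting of two distinct nodes. An $n$-slot protocol is any LOCC protocol among the nodes that acts on the pairs created in $n$ slots. It delivers $k_c$ qubit pairs to $c$, where $k_c$ may depend on the public record. Failed swaps, noisy gates and decaying memories are special cases, so our upper bounds cover them. Our lower bounds use ideal local operations and memories.

\smallskip
\noindent{\bf Fidelity Requirement:} Fix $\delta\in(0,1/2]$. A protocol is \emph{admissible} if, for each $c$, the expected sum of the infidelities of the pairs delivered to $c$ is at most $\delta\,\mathbb{E}[k_c]$. A protocol whose every pair meets the threshold is admissible. The protocols we construct mix perfect and noisy pairs, so they meet the threshold on average and not for every measurement record.

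\section{Capacity Region Computation: Main Results}\label{sec:main}
The theorems of this section are proved in the Appendix.

\begin{definition}
The capacity region $\Lambda$ is the closure of the set of vectors $(\mathbb{E}[k_c]/n)_c$ over all $n$ and all admissible protocols. The region $\Lambda^{PS}\subseteq\Lambda$ is defined in the same way from protocols that first process each link separately and then only swap.
\end{definition}

A stable scheduling policy serves requests at their arrival rates. Hence $\Lambda$ contains the stability regions of \cite{PVTT}, for every purification routine.

\subsection{The Multi-Cut Bound}
A \emph{cut} is a partition of $V$ into two sets. We identify it with the set of links that cross it.

\begin{theorem}\label{thm:multi}
Let $C_1,\dots,C_N$ be cuts, not necessarily distinct. Let $M_i\subseteq C_i$ be pairwise disjoint sets of links, and put
\[
b_i=\sum_{e\in M_i}r_e+\sum_{e\in C_i\setminus M_i}a_e .
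\]
For every $\pmb\lambda\in\Lambda$ there are numbers $\delta_{c,i}\ge0$, with $\sum_i\delta_{c,i}\le\delta$ for each $c$, such that for every $i$
\begin{equation}\label{eq:multi}
\sum_{c\text{ separated by }C_i}\lambda_c\Big(1-11\delta-\delta_{c,i}\log\frac1\delta\Big)\le b_i .
\end{equation}
Moreover, $\delta_{c,i}=0$ whenever $M_i$ is empty.
\end{theorem}

The number $\delta_{c,i}$ is the part of the budget of $c$ that pays for noise left on the links in $M_i$. Applying the case $N=1$ to each cut separately would allow $\delta_{c,i}=\delta$ for all $i$. The content of the theorem is that these parts add up.

\subsection{The Capacity Region}
A \emph{routing} of $\pmb\lambda$ splits each $\lambda_c$ over paths joining the two nodes of $c$. Let $f_{c,e}$ be the resulting load of $c$ on link $e$, and let $f_e=\sum_cf_{c,e}$.

\begin{definition}
For $\ell\ge1$, the polytope $\mathcal L_\ell$ consists of all $\pmb\lambda\ge0$ for which there are a routing and numbers $0\le d_{c,e}\le f_{c,e}$ such that, with $d_e=\sum_cd_{c,e}$,
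\begin{align}
\sum_e d_{c,e}&\le\delta\lambda_c&&\text{for all }c,\label{eq:budget}\\
f_e&\le\min\{a_e,\ r_e+\ell d_e\}&&\text{for all }e.\label{eq:load}
\end{align}
\end{definition}

Here $d_{c,e}$ is the rate of errors that link $e$ passes on to $c$. Each error passed on saves $\ell$ pairs on that link, and it is charged in full to the user pair that receives it.

\begin{theorem}\label{thm:region}
Suppose that the network is a tree or that there is only one user pair. Let $\delta\le\eta\le1/16$ and $\ell=\log(1/\eta)$.
\begin{enumerate}
\item[(a)] For arbitrary link states, $(1-16\eta)\Lambda\subseteq\mathcal L_\ell$.
\item[(b)] If every $\rho_e$ is Bell-diagonal with $\epsilon_e\le\eta$, then $(1-6\eta)\mathcal L_\ell\subseteq\Lambda^{PS}$.
\item[(c)] Fix a network of binary links with all $\epsilon_e\in(0,1/2)$, and take $\eta=\delta$. There is a constant $K$, depending on the network, such that $(1-K\delta\log\ell)\mathcal L_\ell\subseteq\Lambda^{PS}$ for all small $\delta$.
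\end{enumerate}
\end{theorem}

In case (b), link noise and error budget shift the boundary of $\mathcal L_\ell$ by relative amounts of order up to $\eta\log(1/\eta)$. In case (c), the budget shifts it by an amount of order $\delta\log(1/\delta)$. The gap between the inner and outer bounds is of smaller order in both cases.

For a switch, where link $i$ belongs to user $i$, the variables $d_{c,e}$ can be eliminated by the supply--demand form of Hall's theorem. Then $\mathcal L_\ell$ is given by $\sum_j\lambda_{ij}\le a_i$ for every user $i$ and, for every set $U$ of users,
\[
\sum_{i\in U}\Big(\sum_j\lambda_{ij}-r_i\Big)\le\delta\ell\sum_{\{i,j\}\cap U\ne\emptyset}\lambda_{ij}.
\]
A user pair inside $U$ counts twice on the left and only once on the right.

\subsection{Maximum Throughput}
\begin{theorem}\label{thm:nu}
Fix a network with one user pair and binary links with all $\epsilon_e\in(0,1/2)$. Let $R_0$ be the minimum of $\sum_{e\in C}a_e(1-h(\epsilon_e))$ over cuts $C$ separating the users. Let $\nu$ be the largest number of pairwise link-disjoint cuts that attain this minimum. As $\delta\to0$, the capacity is
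\[
R_0\Big[1+\frac{\delta}{\nu}\log\frac1\delta+O\Big(\delta\log\log\frac1\delta\Big)\Big].
\]
\end{theorem}

The value $R_0$ is the capacity at vanishing error \cite{Pir}. A chain of $N$ identical links has $\nu=N$. Its gain is therefore $N$ times smaller than that of one link, although all its minimum cuts look alike.

The constants above make these results informative only at very high fidelity. For the switch, a separate argument gives smaller constants and replaces $E_R$ by $E_D$.

\begin{theorem}\label{thm:switch}
For a switch with arbitrary link states, every $\pmb\lambda\in\Lambda$ satisfies
\[
\big(2-h(\delta)-5.5\,\delta\big)\sum_{i<j}\lambda_{ij}\le\sum_ia_iE_D(\rho_i).
\]
\end{theorem}

\section{Purification Protocols that Leave a Prescribed Number of Errors}\label{sec:pur}
We use the partial breeding method of Vollbrecht and Verstraete \cite{VV}, which extends hashing and breeding \cite{BDSW}. Suppose two nodes share many independent blocks of $m$ Bell-diagonal pairs. Encode the Pauli errors of a block as $z\in\mathbb F_2^{2m}$. For any $g$, the nodes can learn the parity $g\cdot z$ of every block, without changing $z$ and with vanishing failure probability. The asymptotic cost in EPR pairs per block is the entropy of that parity. By the chain rule, an adaptive sequence of parity queries costs the entropy of its answers. In particular, learning and correcting all errors costs $S(\rho_e)$ per pair.

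The protocols below output \emph{perfect} pairs and \emph{marked} pairs. A marked pair carries an error with probability $\gamma$. To leave $d$ errors per slot we produce $d/\gamma$ marked pairs per slot. The \emph{net output} is the number of pairs of both kinds per slot, minus the EPR pairs spent on queries.

If the net output is at least $d/\gamma$, the spent pairs can be repaid from the perfect ones. No outside supply is then needed. We run the protocol in $B$ batches and prepare the stock for one batch by hashing, which is possible because $S(\rho_e)<1$ in both cases below. We let $n\to\infty$ and then $B\to\infty$.

\subsection{Weak Bell-Diagonal Noise}
\begin{lemma}\label{lem:weak}
Let $\rho_e$ be Bell-diagonal with $\epsilon_e\le\eta\le1/16$, and let $\ell=\log(1/\eta)$. There is $\gamma\ge\eta$ such that, for every $d\in[0,a_e\epsilon_e]$, the link can leave $d$ errors per slot with net output at least
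\[
a_e(1-\ell\epsilon_e-4\eta)+\ell d .
\]
\end{lemma}

\begin{IEEEproof}
We may assume $\epsilon_e>0$. Take $m=\lfloor1/\eta\rfloor$ and a uniformly random ordered basis $g_1,\dots,g_{2m}$ of $\mathbb F_2^{2m}$. Query $g_1\cdot z,g_2\cdot z,\dots$ and stop at the first answer $1$. If no answer is $1$, the block is perfect. Otherwise mark all its pairs.

For $z\ne0$, the vector $(g_j\cdot z)_j$ is uniform among nonzero vectors. The position of its first $1$ has mean at most $2$, and hence entropy at most $2$. Allowing one more bit for the event $z=0$, the answers have entropy at most $3$. Some fixed basis does at least as well, so the cost per pair is at most $3/m\le4\eta$. A marked pair has error probability $\gamma=\epsilon_e/\Pr[z\ne0]\ge1/m\ge\eta$.

Apply this to a fraction $d/(a_e\epsilon_e)$ of the pairs. Correct the others completely, at a cost per pair of
\[
S(\rho_e)\le h(\epsilon_e)+\epsilon_e\log3\le\ell\epsilon_e+4\eta .
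\]
The last step uses $\epsilon\log(\eta/\epsilon)\le0.54\eta$ and $-(1-\epsilon)\log(1-\epsilon)\le1.45\epsilon$. The total cost per slot is at most $4\eta a_e+\ell(a_e\epsilon_e-d)$.
\end{IEEEproof}

\subsection{Binary Noise of Any Strength}
\begin{lemma}\label{lem:bin}
Fix a binary link with $\epsilon=\epsilon_e\in(0,1/2)$, and let $\ell=\log(1/\delta)$. For small $\delta$ there are $\gamma=\Theta(\delta\ell^3)$ and $d_{max}=\Omega(\delta\ell)$ such that, for every $d\le d_{max}$, the link can leave $d$ errors per slot with net output at least $r_e+d\log(1/\gamma)$.
\end{lemma}

\begin{IEEEproof}
We use repetition-code checks, as in \cite{MS}, but discard nothing. Let $z_1,\dots,z_m$ be the bit flips of a block. Query $z_j+z_m$ for all $j<m$. This leaves two complementary candidates for $z$.

Let $w=\lfloor(m+1)\epsilon\rfloor$ be the most likely weight of $z$. For large $m$ we have $w<m/2$. Call the block \emph{special} if the candidates have weights $w$ and $m-w$. This has probability $q_m\ge1/(m+1)$. If the block is not special, query $z_m$ and correct everything. If it is special, correct according to the lighter candidate. The remaining error string is all ones with probability
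\[
\gamma_m=\Big[1+\Big(\frac{1-\epsilon}{\epsilon}\Big)^{m-2w}\Big]^{-1},
\]
and zero otherwise. Bilateral CNOT gates from the last pair to the others leave $m-1$ perfect pairs and one marked pair.

The answers have entropy $mh(\epsilon)-q_mh(\gamma_m)$. Compared with complete correction, whose net output is $r_e$, each error left thus saves $h(\gamma_m)/\gamma_m\ge\log(1/\gamma_m)$ pairs. By time sharing with complete correction, we can leave any number of errors per slot up to $d_{max}=a_eq_m\gamma_m/m$.

Finally, $\log(1/\gamma_m)=m(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}+O(1)$. Take the largest $m$ with $\gamma_m\ge\delta\ell^3$. Then $m=\Theta(\ell)$, $\gamma_m=\Theta(\delta\ell^3)$ and $d_{max}=\Omega(\delta\ell)$.
\end{IEEEproof}

\section{Comparison of Architectures}\label{sec:comp}
Consider one user pair joined by $N$ identical Bell-diagonal links of rate $a$ and infidelity $\epsilon$. The switch is the case $N=2$. Let $\eta=\max\{\epsilon,\delta\}$ be small and $\ell=\log(1/\eta)$.

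\smallskip
\noindent{\bf Gap to the Noiseless Capacity:} The largest point of $\mathcal L_\ell$ is $a\min\{1,(1-h(\epsilon))/(1-\delta\ell/N)\}$. Since $h(\epsilon)=\ell\epsilon+O(\eta)$, Theorem \ref{thm:region} gives the capacity
\begin{equation}\label{eq:chain}
a\big[1-(\epsilon-\delta/N)_+\,\ell+O(\eta)\big],
\end{equation}
uniformly in $N$. This includes purify-swap-purify and nested multi-hop schemes, which can affect only the $O(\eta)$ term.

\smallskip
\noindent{\bf Swapping First:} Swapping all raw pairs produces one Bell-diagonal link of rate $a$ and infidelity $N\epsilon+O(N^2\epsilon^2)$. Fix $N$ and apply \eqref{eq:chain} to this one link. Even with the best LOCC purification, SP has rate
\[
a\big[1-(N\epsilon-\delta)_+\,\ell+O(\eta)\big].
\]
Its leading loss is $N$ times the unavoidable one.

\smallskip
\noindent{\bf A Switch versus its Weakest Link:} Take two binary links with $\epsilon=\delta$. Each link alone delivers rate $a$ by doing nothing. Since $E_D\le E_R$, Theorem \ref{thm:switch} bounds the rate of the switch by
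\[
a\,\frac{2-2h(\delta)}{2-h(\delta)-5.5\delta}.
\]
This is less than $a$ whenever $h(\delta)>5.5\delta$, and in particular for $0<\delta\le0.05$.

\begin{remark}
An error of order $\eta$ in Theorem \ref{thm:region}(a) is necessary. For a chain of perfect links, $\mathcal L_\ell=[0,a]$. However, there is a pure state of infidelity $\delta$ with entanglement $h(\frac12+\sqrt{\delta(1-\delta)})=1-\Theta(\delta)$. Diluting EPR pairs into this state gives rate $a(1+\Theta(\delta))$; compare \cite{DB}.
\end{remark}

\section{Conclusion and Open Problems}\label{sec:concl}
In the regimes of Theorem \ref{thm:region}, the capacity at a high fidelity threshold is governed by a flow problem in which errors are a cost that adds up over links. Three questions remain. The first is the exact linear term, and with it the region at moderate thresholds such as the value $0.85$ used in \cite{PVTT}. The second is whether Theorem \ref{thm:nu} holds for Werner links of fixed fidelity, with $E_D$ in place of $1-h(\epsilon_e)$. The third concerns several user pairs on graphs with cycles, where Theorem \ref{thm:multi} applies but we have no matching protocol.

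\section{Appendix}
Theorem \ref{thm:multi} rests on two inequalities. The first says that delivered pairs can use much less than one EPR pair each across a cut only if the environment of that cut holds information about them. The second says that disjoint environments must share this information. In the first two subsections, $S$, $D$ and $E_R$ are measured in nats, while $b_i$ keeps its value in bits.

\subsection{Two Entropy Inequalities}
We embed each qubit pair in three \emph{flag} qubits by the isometry $J$ with
\[
J\ket{\phi^+}=\ket{000},\qquad J(P_\mu\otimes I)\ket{\phi^+}=\ket{1_\mu},
\]
where the string $1_\mu$ has its only $1$ in position $\mu$. Let $\mathcal N$ count the flags equal to $1$. Its expectation is the sum of the infidelities of the pairs. Let $X$ be the string of outcomes $\pm1$ obtained by measuring every flag in the basis $\ket\pm$. This measurement is nonlocal and is used only in the analysis. Exchanging the two qubits of a pair merely changes the sign of its second outcome.

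The first lemma is related to the fact that $E_R$ bounds the secret key in the presence of shield systems \cite{HHHO}. Its proof adapts Stein's interpolation between a real interval and a disc \cite{Stein}, and differentiates at the boundary as in \cite{SBT}.

\begin{lemma}\label{lem:cut}
Let $A,B$ be the two halves of $k$ qubit pairs, and let $L,R,W$ be any finite-dimensional systems. For a pure state on $ABLRW$ with marginal $\rho$ on $ABLR$, the entanglement between $AL$ and $BR$ satisfies
\[
E_R(\rho)\ge S(X|W)-2k\ln2-2\langle\mathcal N\rangle_\rho .
\]
\end{lemma}

\begin{IEEEproof}
Identify states with their images under $J^{\otimes k}$. Call an operator \emph{block-diagonal} if it has the form $\sum_x\ket x\!\bra x\otimes O_x$, where $x$ runs over the values of $X$. Let $\sigma$ be separable, with support containing that of $\rho$.

\emph{Step 1.} We claim that for real $\theta$ with $|\theta|\le1/\sqrt3$ there is a block-diagonal $\omega$ such that
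\begin{equation}\label{eq:dom}
\theta^{\mathcal N}\sigma\,\theta^{\mathcal N}\le\omega,\qquad\Tr\omega\le4^k .
\end{equation}
By convexity we may take $\sigma$ to be a pure product state $\alpha_{AL}\otimes\beta_{BR}$. The operators
\[
\Pi_x=\bigotimes_{j=1}^k\frac18\Big(I+\theta\sum_{\mu=1}^3x_{j,\mu}P_\mu\Big)
\]
are positive and sum to $I$. The definition of $J$ gives
\begin{align*}
\bra x\theta^{\mathcal N}J^{\otimes k}&=8^{k/2}\bra{\phi^+}^{\otimes k}(\Pi_x\otimes I)\\
&=2^k\sum_{y\in\{0,1\}^k}\bra y\Pi_x^{1/2}\otimes\bra y(\Pi_x^{1/2})^{T}.
\end{align*}
Write $v=\theta^{\mathcal N}J^{\otimes k}(\alpha\otimes\beta)=\sum_x\ket x\otimes v_x$. By the triangle and Cauchy--Schwarz inequalities, $s=\sum_x\|v_x\|$ satisfies
\[
s\le2^k\sum_{x,y}\big\|\bra y\Pi_x^{1/2}\alpha\big\|\,\big\|\bra y(\Pi_x^{1/2})^T\beta\big\|\le2^k .
\]
Cauchy--Schwarz also gives
\[
vv^\dagger\le s\sum_{x:\,v_x\ne0}\ket x\!\bra x\otimes\frac{v_xv_x^\dagger}{\|v_x\|}.
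\]
The right side has trace $s^2$. This proves \eqref{eq:dom}.

\emph{Step 2.} Let $\tau$ be the block-diagonal part of $\rho$. Its support contains that of $\rho$. Choose $\kappa>0$ with $\cosh\kappa=\sqrt3$, and put
\begin{align*}
g(z)&=\cosh(\kappa(1-2z))/\sqrt3,\\
F(z)&=4^{-kz}\Tr\big[\rho\,\tau^{-z}g(z)^{\mathcal N}\sigma^z\big],
\end{align*}
with powers of $\tau$ and $\sigma$ taken on their supports. The function $F$ is entire, is bounded on the strip $0\le\operatorname{Re}z\le1/2$, and has $F(0)=1$.

If $\operatorname{Re}z=0$, then $|g(z)|\le1$. All factors after $\rho$ are contractions, so $|F(z)|\le1$.

If $\operatorname{Re}z=1/2$, then $\theta=g(z)$ is real and $|\theta|\le1/\sqrt3$. Put $Y=\tau^{-z}\theta^{\mathcal N}\sigma^z$. By \eqref{eq:dom},
\begin{align*}
|\Tr\rho Y|^2&\le\Tr\rho YY^\dagger\le\Tr\big[\rho\,\tau^{-z}\omega\tau^{-\bar z}\big]\\
&=\Tr\big[\tau\,\tau^{-z}\omega\tau^{-\bar z}\big]\le4^k .
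\end{align*}
The equality holds because $\tau^{-z}\omega\tau^{-\bar z}$ is block-diagonal. So $|F(z)|\le1$ here as well.

By the three-lines theorem, $|F|\le1$ on the strip. Therefore
\[
0\ge F'(0)=-2k\ln2-\Tr\rho\ln\tau+g'(0)\langle\mathcal N\rangle_\rho+\Tr\rho\ln\sigma .
\]
We have $g'(0)=-2\kappa\tanh\kappa=-1.87\ldots>-2$ and $-\Tr\rho\ln\tau=S(\tau)$. Hence
\[
D(\rho\|\sigma)\ge S(\tau)-S(\rho)-2k\ln2-2\langle\mathcal N\rangle_\rho .
\]
Given $X=x$, the state of $LRW$ is pure. Thus $S(\tau)=S(XW)$, while $S(\rho)=S(W)$. Minimizing over $\sigma$ finishes the proof.
\end{IEEEproof}

The second lemma limits broadcasting to many observers, in the spirit of \cite{BPH}. The point is that its logarithmic term is not multiplied by $N$.

\begin{lemma}\label{lem:mono}
Let $\psi$ be a pure state of a qubit, disjoint systems $W_1,\dots,W_N$ and possibly other systems. Let $p$ be the probability that the qubit is in $\ket1$, and let $X$ be the outcome of measuring it in the basis $\ket\pm$. Then
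\[
\sum_{i=1}^N\big[\ln2-S(X|W_i)\big]\le\varphi_N(p):=p\ln\Big(1+\frac Np\Big)+4Np .
\]
\end{lemma}

\begin{IEEEproof}
We use a variational form of the integral formula in \cite{LR}. For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,
\begin{equation}\label{eq:int}
D(\rho\|\sigma)=\int_0^\infty\frac{Q(t)\,dt}{(1+t)^2},
\end{equation}
where $Q(t)$ is the maximum over operators $O$ of
\[
2\operatorname{Re}\Tr(\rho-\sigma)O-\Tr\sigma OO^\dagger-t\Tr\rho O^\dagger O .
\]
To check this, let $\rho$ and $\sigma$ have eigenvalues $\xi_j$ and $\zeta_l$, with eigenvectors $u_j$ and $v_l$. Maximizing over each entry $\langle v_l,Ou_j\rangle$ gives
\[
Q(t)=\sum_{j,l}|\langle u_j,v_l\rangle|^2\frac{(\xi_j-\zeta_l)^2}{\zeta_l+t\xi_j}.
\]
The last fraction integrates to $\xi_j\ln(\xi_j/\zeta_l)-\xi_j+\zeta_l$, which proves \eqref{eq:int}. If $\rho$ and $\sigma$ are block-diagonal, the maximizer can be taken block-diagonal.

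Now $\ln2-S(X|W_i)=D(\rho_i\|\sigma_i)$, where $\rho_i$ is the state of $XW_i$ and $\sigma_i=\frac I2\otimes\psi_{W_i}$. Fix $t>0$ and let $O_i$ be a block-diagonal maximizer for this pair, with value $Q_i(t)$. For $i\ne j$, the operator $O_i$ commutes with $O_j$ and $O_j^\dagger$.

Let $\psi'$ be $\psi$ with $P_3$ applied to the qubit. Then $\|\psi-\psi'\|=2\sqrt p$. On block-diagonal operators, $\rho_i$ has the same expectations as $\psi$, and $\sigma_i$ has the same expectations as the equal mixture of $\psi$ and $\psi'$. Put $O=\sum_iO_i$ and
\begin{align*}
U&=\tfrac12\sum_i\big(\|O_i^\dagger\psi\|^2+\|O_i^\dagger\psi'\|^2\big),\qquad T=\sum_i\|O_i\psi\|^2,\\
G&=\tfrac12\big(\langle\psi,O\psi\rangle-\langle\psi',O\psi'\rangle\big).
\end{align*}
Then $\sum_iQ_i(t)=2\operatorname{Re}G-U-tT$.

By commutation, $O^\dagger O-OO^\dagger=\sum_i(O_i^\dagger O_i-O_iO_i^\dagger)$. Hence $\|O\psi\|\le\sqrt T+\|O^\dagger\psi\|$. By Cauchy--Schwarz, $\|O^\dagger\psi\|+\|O^\dagger\psi'\|\le2\sqrt{NU}$. Since $2G=\langle\psi-\psi',O\psi\rangle+\langle O^\dagger\psi',\psi-\psi'\rangle$, we get
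\[
|G|\le\sqrt p\,\big(\|O\psi\|+\|O^\dagger\psi'\|\big)\le\sqrt p\,\big(\sqrt T+2\sqrt{NU}\big).
\]
Maximizing over $T,U\ge0$ gives $\sum_iQ_i(t)\le p/t+4Np$.

We also have $|G|\le\frac12(\|O^\dagger\psi\|+\|O^\dagger\psi'\|)\le\sqrt{NU}$, which gives $\sum_iQ_i(t)\le N$. The lemma now follows from \eqref{eq:int} and
\[
\int_0^\infty\frac{\min\{N,p/t\}}{(1+t)^2}\,dt=p\ln\Big(1+\frac Np\Big),
\]
where both sides are zero for $p=0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:multi}}
The numbers $\delta_{c,i}$ range over a compact set, so the conclusion passes to limits. It suffices to treat $\lambda_c=\mathbb E[k_c]/n$ for one admissible protocol. We ignore user pairs with $\mathbb E[k_c]=0$.

Purify each copy of $\rho_e$ with its own environment. Let every node keep the systems it would discard and announce all outcomes and random choices. This changes neither rates nor average fidelities. Given the full record, which includes the numbers of link pairs created, the final state of the nodes and environments is pure. Let $W_i$ consist of the environments of the links in $M_i$. These systems are disjoint.

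For each record, order the flags of all delivered pairs. For a flag $u$, put
\[
\chi_{u,i}=\ln2-S(X_u|W_iX_{<u}).
\]
Let $y_{c,i}$ be the expected sum of $\chi_{u,i}$ over the flags belonging to $c$, divided by $\mathbb E[k_c]$.

\emph{One cut.} Fix $i$. Give each environment outside $W_i$ to an endpoint of its link, and regard the two sides of $C_i$ as two parties. A pair on a link in $C_i\setminus M_i$ is now a pure state of Schmidt rank at most two. Links outside $C_i$ are local. So the expected initial $E_R$ between the parties is at most $nb_i\ln2$, and the same holds for the expected final $E_R$.

For each record, apply Lemma \ref{lem:cut} to the $k$ delivered pairs that cross the cut. Take $W=W_i$, and let $L,R$ contain everything else on the two sides. By the chain rule and strong subadditivity, the entropy term in the lemma is at least $3k\ln2-\sum_u\chi_{u,i}$, with the sum taken over the flags of these pairs. Taking expectations and using admissibility gives
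\begin{equation}\label{eq:onecut}
\sum_{c\text{ separated by }C_i}\lambda_c\,(\ln2-y_{c,i}-2\delta)\le b_i\ln2 .
\end{equation}

\emph{Several cuts.} Fix $c$ and a set $\mathcal I$ of $s\ge1$ indices. Apply Lemma \ref{lem:mono} to a flag $u$ of $c$ and the systems $W_i$, $i\in\mathcal I$, conditionally on the record and on $X_{<u}$. Measuring earlier flags does not change the average probability that flag $u$ is $1$. By admissibility, this probability is at most $\delta/3$ on average over records and flags of $c$. The function $\varphi_s$ is concave and increasing, so
\begin{equation}\label{eq:sumy}
\sum_{i\in\mathcal I}y_{c,i}\le3\varphi_s(\delta/3)=\delta\ln\Big(1+\frac{3s}\delta\Big)+4s\delta .
\end{equation}
Since $\ln(\delta+3s)\le s\ln4\le1.5s$, the right side is at most $\delta\ln(1/\delta)+5.5s\delta$. Define
\[
\delta_{c,i}=\frac{(y_{c,i}-5.5\delta)_+}{\ln(1/\delta)} .
\]
Choosing $\mathcal I=\{i:\delta_{c,i}>0\}$ shows that $\sum_i\delta_{c,i}\le\delta$. Substituting $y_{c,i}\le5.5\delta+\delta_{c,i}\ln(1/\delta)$ in \eqref{eq:onecut} gives \eqref{eq:multi}, because $7.5/\ln2<11$.

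If $M_i$ is empty, then $W_i$ is trivial and may be repeated $s$ times in \eqref{eq:sumy}. Letting $s\to\infty$ gives $y_{c,i}\le4\delta$, so $\delta_{c,i}=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:region}}
We use $\eta\ell\le1/4$ and $\delta\log(\eta/\delta)\le\eta$ throughout.

\emph{Part (a).} Let $\pmb\lambda\in\Lambda$ and $\pmb\lambda'=(1-16\eta)\pmb\lambda$. The factor in \eqref{eq:multi} is at least
\[
1-12\eta-\ell\delta_{c,i}\ge(1-16\eta)(1-\ell\delta_{c,i}).
\]
Theorem \ref{thm:multi} therefore gives
\begin{equation}\label{eq:lin}
\sum_{c\text{ separated by }C_i}\lambda'_c(1-\ell\delta_{c,i})\le b_i .
\end{equation}

In a tree, every link $e$ is a cut. List each of these cuts twice, once with $M_i=\{e\}$ and once with $M_i=\emptyset$. If the path of $c$ uses $e$, put $d_{c,e}=\lambda'_c\delta_{c,i}$, where $i$ is the first of the two indices. Otherwise put $d_{c,e}=0$. Then \eqref{eq:budget} holds for $\pmb\lambda'$, and \eqref{eq:lin} is \eqref{eq:load}.

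Now let there be one user pair $\{s,t\}$. Let $\Gamma(\lambda)$ be the minimum of $\sum_e(f_e-r_e)_+$ over flows of value $\lambda$ with loads $f_e\le a_e$. Then $\lambda\in\mathcal L_\ell$ if and only if such a flow exists and $\Gamma(\lambda)\le\delta\ell\lambda$. By \eqref{eq:lin} with $M_1=\emptyset$ and the max-flow min-cut theorem, a flow of value $\lambda'$ exists.

The number $\Gamma(\lambda)$ is the value of a minimum-cost flow problem in which link $e$ offers capacity $r_e$ at cost $0$ and capacity $a_e-r_e$ at cost $1$. The costs are integers, so the dual problem has an integer optimal solution \cite{AMO}. That is, $\Gamma(\lambda)$ is the maximum over $\pi:V\to\mathbb Z$ of
\begin{equation}\label{eq:dual}
\lambda(\pi_s-\pi_t)-\sum_e\big[r_e\Delta_e+(a_e-r_e)(\Delta_e-1)_+\big],
\end{equation}
where $\Delta_e$ is the absolute difference of $\pi$ across $e$.

If $\pi_s\le\pi_t$, then \eqref{eq:dual} is at most zero. Otherwise let $N=\pi_s-\pi_t$, and let $C_i$ be the cut defined by $\{v:\pi_v\ge\pi_t+i\}$ for $i=1,\dots,N$. Link $e$ lies in at most $\Delta_e$ of these cuts. Put it in $M_i$ for the first one that contains it, if any. Its contribution to $\sum_ib_i$ is then at most the bracket in \eqref{eq:dual}. Summing \eqref{eq:lin} over $i$ gives $\sum_ib_i\ge\lambda'(N-\delta\ell)$. So \eqref{eq:dual} at $\lambda'$ is at most $\delta\ell\lambda'$, and $\lambda'\in\mathcal L_\ell$.

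\emph{Joining the links.} Suppose that a routing of $\pmb\lambda$ and numbers $d_{c,e}$ satisfy \eqref{eq:budget}. Suppose also that each link $e$ can leave $d_e$ errors with net output at least $f_e$, using marked pairs of error probability $\gamma_e$, and that
\begin{equation}\label{eq:fit}
d_{c,e}\le\gamma_ef_{c,e}\quad\text{for all }c .
\end{equation}
Then $f_e\ge d_e/\gamma_e$, so the repayment condition of Section \ref{sec:pur} holds. On link $e$, give $c$ randomly chosen marked pairs at rate $d_{c,e}/\gamma_e$, and fill the rest of its load with perfect pairs. Swap along the paths.

A delivered pair has an error only if one of its link pairs does. So $c$ receives $\lambda_cn-o(n)$ pairs with at most $\delta\lambda_cn+o(n)$ expected errors. Time sharing with an arbitrarily small fraction of hashing followed by swapping absorbs the $o(n)$ terms. Hence $\pmb\lambda\in\Lambda^{PS}$.

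\emph{Part (b).} Take a point of $\mathcal L_\ell$ and put $\bar r_e=a_e(1-\ell\epsilon_e)$. Then $\bar r_e\ge r_e$ and $\bar r_e\ge3a_e/4$. Scale down the $d_{c,e}$ on each link until $d_e=(f_e-\bar r_e)_+/\ell$. Since $f_e\le a_e$, this gives $d_e\le\epsilon_ef_e\le\epsilon_ea_e$.

We have $d_{c,e}\le\eta f_{c,e}$. For one user pair this was just shown, and in a tree it follows from \eqref{eq:budget}. So \eqref{eq:fit} holds with the $\gamma_e$ of Lemma \ref{lem:weak}.

Multiply all rates, loads and error rates by $\vartheta=1-6\eta$. This preserves \eqref{eq:budget} and \eqref{eq:fit}. By Lemma \ref{lem:weak}, the net output is at least
\[
\bar r_e-4\eta a_e+\vartheta\ell d_e\ge\vartheta(\bar r_e+\ell d_e)\ge\vartheta f_e ,
\]
so the links can be joined as above.

\emph{Part (c).} Scale down the $d_{c,e}$ until $d_e=(f_e-r_e)_+/\ell$. Rates in $\mathcal L_\ell$ are bounded, so $d_e=O(\delta)$. For small $\delta$ this is below the limit $d_{max}$ of Lemma \ref{lem:bin}.

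We have $d_{c,e}=O(\delta)f_{c,e}$. In a tree this follows from \eqref{eq:budget}. For one user pair it holds because $d_e>0$ implies $f_e>r_e>0$. So \eqref{eq:fit} holds for small $\delta$.

Multiply all rates, loads and error rates by $\vartheta=1-K\delta\log\ell$. Since $\log(1/\gamma_e)=\ell-O(\log\ell)$, the net output is at least $r_e+\vartheta\ell d_e-O(\delta\log\ell)$. For large $K$ this is at least $\vartheta(r_e+\ell d_e)\ge\vartheta f_e$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:nu}}
Here $0<r_e<a_e$, so $\Gamma$ is defined slightly beyond $R_0$. It is convex and piecewise linear, does not depend on $\delta$, and has $\Gamma(R_0)=0$. Each minimum cut carries an excess of at least $\lambda-R_0$, so $\Gamma(\lambda)\ge\nu(\lambda-R_0)$.

Take an optimal $\pi$ at an interior point of the first linear piece to the right of $R_0$. The expression \eqref{eq:dual} is affine in $\lambda$ and never exceeds $\Gamma$. It therefore equals $\Gamma$ on this piece, whose slope is $N=\pi_s-\pi_t\ge\nu$. With the level cuts $C_i$ defined above, evaluation at $R_0$ gives
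\[
NR_0\ge\sum_{i=1}^N\sum_{e\in C_i}r_e+\sum_e(a_e-r_e)(\Delta_e-1)_+ .
\]
Each inner sum is at least $R_0$. So every $C_i$ is a minimum cut and every $\Delta_e\le1$. The cuts are thus link-disjoint, and $N=\nu$.

For small $\delta$, the largest point of $\mathcal L_\ell$ solves $\nu(\lambda-R_0)=\delta\ell\lambda$. It equals $R_0(1+\delta\ell/\nu+O(\delta^2\ell^2))$. Now apply Theorem \ref{thm:region}(a) and (c) with $\eta=\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:switch}}
We first show that if a qubit pair $AB$ has infidelity $p$, then for any further disjoint systems $Y,Y'$,
\begin{equation}\label{eq:two}
S(A|Y)+S(B|Y')\ge2-h(p)-5.5p .
\end{equation}
Adding a purifying system to $Y'$ cannot increase the left side. So let the state be $\psi=\sum_{w\in\mathbb F_2^2}\phi_w\otimes v_w$, where the $\phi_w$ are the Bell states, $\phi_0=\phi^+$ and $\|v_w\|^2=p_w$. Choose the labels so that the least likely error has Hamming weight two. Then $\sum_wp_w|w|\le4p/3$. Let $Z$ be the outcome of a Bell measurement on $AB$.

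The four states $\psi_x=\sum_w(-1)^{x\cdot w}\phi_w\otimes v_w$ differ from $\psi$ by Pauli operators on $A$ and $B$. Their equal mixture is diagonal in the Bell basis. By purity and concavity of the conditional entropy,
\begin{equation}\label{eq:h1}
S(B|Y')=-S(B|AY)\ge1-S(Z|Y).
\end{equation}

The hypercontractive inequality of \cite{BRW} states that a matrix-valued function $f$ on $\mathbb F_2^m$ satisfies
\[
\sum_w(q-1)^{|w|}\|\hat f(w)\|_q^2\le\big(\mathbb E_x\|f(x)\|_q^q\big)^{2/q}
\]
for Schatten norms with $1\le q\le2$. Apply it to $f(x)=\psi_x$, viewed as a matrix between $AY$ and $BY'$. The right side is $\|\psi\|_q^2$, and equality holds at $q=2$. For a unit vector $v$, the derivative of $\|v\|_q^2$ at $q=2$ is $-\frac12\ln2$ times its entanglement entropy. Comparing derivatives gives
\begin{equation}\label{eq:h2}
S(AY)\ge1+S(Y|Z)-\frac{8p}{3\ln2}.
\end{equation}
Add \eqref{eq:h1} and \eqref{eq:h2} and subtract $S(Y)$. The right side becomes $2-S(Z)-8p/(3\ln2)$. Since $S(Z)\le h(p)+p\log3$, this proves \eqref{eq:two}.

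Now purify an admissible protocol as in the proof of Theorem \ref{thm:multi}. Let each user also measure all non-output systems in a basis and announce the result. Let $A_i$ be the output qubits of user $i$, and $W_i$ the environment of link $i$. Given the record, $S(A_i|W_i)$ equals minus the entropy of $A_i$ conditioned on all other systems except $W_i$. Those systems can be regarded as one party, joined to user $i$ only by link $i$. By \cite{DW},
\[
\mathbb E\big[S(A_i|W_i)\big]\le na_iE_D(\rho_i).
\]
Expand each $S(A_i|W_i)$ by the chain rule and sum over $i$. A pair delivered to users $i$ and $j$ contributes two terms. One is conditioned on $W_i$ and earlier qubits of $i$, and the other on $W_j$ and earlier qubits of $j$. These systems are disjoint, so \eqref{eq:two} applies. The function $h(p)+5.5p$ is concave, and it is increasing on $[0,1/2]$. Jensen's inequality and admissibility give the theorem. \hfill$\blacksquare$

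\end{document}
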